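\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EMD}{\mathrm{EMD}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ed}{ed}

\begin{document}

\title{What Spectral Distortion Can Certify in Graph Reconstruction:
An Inverse Theorem and a Sharp Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reconstruction with few wrong edges has a Laplacian spectrum close
to that of the original graph. We determine, for dense graphs, when
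the converse holds. The main step solves the inverse eigenvalue
problem for simple graphs up to bounded error: within Wasserstein
distance $O(1)$, the Laplacian spectra of graphs on $n$ vertices are
exactly their degree sequences. The classical comparison loses a factor
of order $\sqrt n$, and a bounded error is best possible. We deduce a
dichotomy. At every tolerance between an absolute constant and $o(n)$,
small spectral distortion forces $o(n^2)$ edge errors, up to
relabeling, if and only if the original graph is within $o(n^2)$ edits
of a threshold graph. For a threshold graph, distortion
$\varepsilon\ge1$ hides $O(n^{3/2}\sqrt\varepsilon)$ errors, and this
order is attained. A graph far from threshold has a reconstruction with
bounded distortion and $\Omega(n^2)$ errors. The dichotomy fails at
every tolerance tending to zero, so the critical resolution has
constant order.
\end{abstract}

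\section{Introduction}
\label{sec:intro}

Distances between Laplacian spectra are a standard way to compare
graphs without aligning their vertices
\cite{GuHuaLiu:2015,Tsitsulin:2018}. Shen \cite{Shen:2026} studied the
Wasserstein distance $\EMD$ between the spectra of a graph $G=(V,E)$
and of a reconstruction $G'=(V,E')$ returned by a language model, and
proved
\begin{equation}
\frac2n\bigl||E|-|E'|\bigr|\le\EMD(G,G')\le\frac2n|E\,\triangle\,E'|,
\label{eq:sandwich}
\end{equation}
where $n=|V|$. A large score therefore proves that many edges are
wrong.

An evaluation also needs the opposite inference, from a small score to
a faithful output. Cospectral pairs show that this inference can fail.
They do not say for which originals it fails, by how much, or at what
resolution. To decide this for every $G$, one must be able to build
graphs with a prescribed spectrum.

Our main result does so with an error of optimal order. Every degree
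sequence lies within Wasserstein distance $O(1)$ of the Laplacian
spectrum of a simple graph on the same number of vertices, and every
spectrum lies within $O(1)$ of a degree sequence. The eigenvalues range
over $[0,n]$, and the error is comparable to the effect of deleting a
bounded number of edges per vertex. The result holds at all densities.
It gives an explicit formula, correct to $O(1)$, for the distance from
any list of reals to the nearest graph spectrum.

We then identify the dense graphs that $\EMD$ can certify. Graphs
close to a threshold graph satisfy a reverse form of
\eqref{eq:sandwich}, with a sharp square-root dependence on the score.
Every other graph has a reconstruction that scores $O(1)$ and is wrong
on a positive fraction of all pairs under every relabeling. A tolerance
of $o(n)$ thus certifies the same graphs as a large constant tolerance.
Further graphs become certifiable only below that constant.

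Prior work compares the spectrum of a graph with its own degrees
through Frobenius-norm perturbation bounds
\cite{Zhan:2010,Vizuete:2020}. The resulting Wasserstein error is the
square root of the average degree, and it is attained up to a constant
factor. Colin de Verdi\`ere \cite{CdV:1987} prescribes spectra exactly,
but with unrestricted edge weights. For simple graphs, the theorems of
Bai \cite{Bai:2011}, Einollahzadeh and Karkhaneei \cite{EK:2019}, and
Kothari and Tudose \cite{KT:2026} give necessary conditions. The easier
half of our main theorem uses a bilinear form of an identity from
\cite{KT:2026}. Threshold graphs are determined by their exact
Laplacian spectra \cite{HK:1996}, and Diaconis, Holmes and Janson
\cite{DHJ:2008} showed that a sequence of threshold graphs converges if
and only if its spectral distributions do. Square-root stability for
row and column sums appears in discrete tomography
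\cite{vanDalen:2009}. Our contributions are the realization with
bounded error and the dichotomy at constant resolution.

\section{An Inverse Theorem for Laplacian Spectra}
\label{sec:inverse}

\subsection{Notation}

Graphs are simple, with vertex set $V=\{1,\dots,n\}$. A graph $G$ has
degree vector $\kappa(G)$, adjacency matrix $A$ and Laplacian
$L=\diag\kappa(G)-A$, with eigenvalues
$\lambda(G)=(\lambda_1\le\dots\le\lambda_n)$. For
$x,y\in\mathbb R^n$ put
\begin{equation*}
W(x,y)=\min_{\pi}\sum_i|x_i-y_{\pi(i)}|,
\end{equation*}
where $\pi$ ranges over permutations. The minimum is attained by
sorting, and $\EMD(G,G')=W(\lambda(G),\lambda(G'))/n$.

We write $\|\cdot\|_*$ and $\|\cdot\|_F$ for the trace and Frobenius
norms. The sorted spectra of symmetric matrices $M,M'$ differ by at
most $\|M-M'\|_*$ in $\ell_1$ (Mirsky) and by at most $\|M-M'\|_F$ in
$\ell_2$ (Hoffman--Wielandt) \cite{Bhatia:1997}. The adjacency matrix
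of $K_p$ has trace norm at most $2p$, and that of $K_{p,p'}$ has trace
norm $2\sqrt{pp'}$. The letters $c,C$ and all implied constants denote
positive absolute constants.

\subsection{Spectra and degree sequences}

\begin{theorem}[Inverse theorem]
\label{thm:inverse}
The following hold for all $n$.
\begin{enumerate}
\item[(i)] For every graph $G$ there is a degree sequence $x$ of a
graph on $n$ vertices with $W(\lambda(G),x)\le6n$.
\item[(ii)] For every degree sequence $x$ of a graph on $n$ vertices
there is a graph $H$ on $n$ vertices with $W(\lambda(H),x)\le Cn$.
\end{enumerate}
\end{theorem}

Part (ii) is the substantial half. It is proved in
Sections~\ref{sec:gap}--\ref{sec:construction}.

\begin{proof}[Proof of (i)]
Let $\mathcal Z$ be the polytope of degree vectors of graphs with edge
weights in $[0,1]$ \cite{Koren:1973}, and let $\Gamma(y)$ be the
$\ell_1$ distance from $y$ to $\mathcal Z$. By duality, $\Gamma(y)$ is
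the maximum of $\langle g,y\rangle-\sum_{u<v}(g_u+g_v)_+$ over
$g\in[-1,1]^n$. Write $g=\int_0^1g^t\,dt$, where $g^t_u$ is the sign of
$g_u$ if $|g_u|>t$ and is zero otherwise. Then
$(g_u+g_v)_+=\int_0^1(g_u^t+g_v^t)_+\,dt$, so the maximum is attained
on $\{0,\pm1\}^n$. For nondecreasing $y$ this gives
\begin{equation}
\Gamma(y)=\max_{k+l\le n}\Bigl(\sum_{i>n-k}y_i-\sum_{i\le l}y_i
-k(n-1-l)\Bigr).
\label{eq:gamma}
\end{equation}
Every point of $\mathcal Z$ is within $\ell_1$ distance $n$ of a degree
sequence. Indeed, an extreme weighting with the given degrees has at
most $n$ fractional weights, and we round each to the nearest integer.
It remains to show that $\Gamma(\lambda(G))\le5n$.

Take an orthonormal eigenbasis of $L$ containing the constant vector.
Let $P,Q$ project onto disjoint sets of $k$ and $l$ nonconstant basis
vectors. Put $\alpha_{uv}=P_{uu}-P_{uv}$ and
$\beta_{uv}=Q_{vv}-Q_{uv}$. Since $P\one=Q\one=0$ and $PQ=0$,
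\begin{equation*}
\sum_{u\ne v}\alpha_{uv}=nk,\qquad
\sum_{u\ne v}\alpha_{uv}\beta_{uv}=kl .
\end{equation*}
Also $\tr PL=\sum A_{uv}\alpha_{uv}$ and
$\tr QL=\sum A_{uv}\beta_{uv}$, whence
\begin{equation*}
\tr(P-Q)L\le nk-\sum_{u\ne v}\min(\alpha_{uv},\beta_{uv}).
\end{equation*}
Let $e(t)$ be the distance from $t$ to $[0,1]$. All $\alpha_{uv}$ and
$\beta_{uv}$ lie in $[-\frac12,\frac32]$, and clipping to $[0,1]$ shows
that
$\min(\alpha,\beta)\ge\alpha\beta-\frac52(e(\alpha)+e(\beta))$ there.
For a nonzero row of $P$,
\begin{equation*}
\sum_v(P_{uv}-P_{uu})_+\le\sum_v\frac{P_{uv}^2}{4P_{uu}}=\frac14 .
\end{equation*}
Replacing $P$ by $I-P$ replaces $\alpha_{uv}$ by $1-\alpha_{uv}$ for
$u\ne v$. Hence $\sum e(\alpha_{uv})\le n/2$, and likewise for $\beta$.
We obtain $\tr(P-Q)L\le k(n-l)+\frac52n$. Allowing the constant vector
in $P$ or $Q$ costs at most a further $n$, so every term of
\eqref{eq:gamma} is at most $5n$.
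\end{proof}

\begin{remark}[Sharpness]
Neither bound can be replaced by $o(n)$. The spectrum of $K_n$ has
$n-1$ entries equal to $n$, so its distance from every degree sequence
is at least $n-1$. For (ii), take $n$ even and $x\equiv n/2$. Every
graph satisfies
$\sum_i(\lambda_i-n/2)^2\ge2|E|=\sum_i\lambda_i$ and
$|\lambda_i-n/2|\le n/2$. These force
$\sum_{i\ge2}|\lambda_i-n/2|\ge n/2-2$, so the loss remains if the
trivial eigenvalue is discarded.
\end{remark}

\begin{corollary}[Distance to the set of spectra]
\label{cor:distance}
For every $y\in\mathbb R^n$,
\begin{equation*}
\min_GW(y,\lambda(G))=\Gamma(y)+O(n).
\end{equation*}
In particular, every convex combination of Laplacian spectra is within
Wasserstein distance $O(1)$ of a Laplacian spectrum.
\end{corollary}

\begin{proof}
The function $\Gamma$ is symmetric, convex and $1$-Lipschitz in
$\ell_1$, and it is at most $5n$ on spectra. This gives the lower
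bound. Some degree sequence lies within $\Gamma(y)+n$ of $y$, and
Theorem~\ref{thm:inverse}(ii) gives the upper bound. The last claim
follows from convexity.
\end{proof}

\begin{example}[Paley graphs]
The theorem compares two sets, and it does not hold graph by graph. The
Paley graph on $n=q^2$ vertices is regular, while its nonzero
eigenvalues are $(n\pm q)/2$, each $(n-1)/2$ times. Thus
$W(\lambda,\kappa)$ has order $n^{3/2}$. The disjoint union of cliques
of sizes $(n\pm q)/2$ has nearly this spectrum as its degree sequence.
Its $\EMD$ from the Paley graph is $1-1/q$, although the two graphs
disagree on about half of all pairs under every relabeling.
\end{example}

\subsection{Edges between different degrees}
\label{sec:gap}

An edge whose ends have very different degrees barely moves the
spectrum away from the degree sequence. The next lemma makes this
precise with no smallness assumption. Its commutator is the one
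familiar from second-order perturbation theory \cite{SW:1966}.

\begin{lemma}[Gap bound]
\label{lem:gap}
Let $D=\diag x$, and let $B$ be symmetric with $B_{uv}=0$ whenever
$x_u=x_v$. Then
\begin{equation*}
W(\lambda(D+B),x)\le6\sum_{u,v:\,x_u\ne x_v}
\frac{B_{uv}^2}{|x_u-x_v|}.
\end{equation*}
\end{lemma}

\begin{proof}
For $j\in\mathbb Z$, let $B_j$ keep the entries of $B$ with
$2^j\le|x_u-x_v|<2^{j+1}$, and put $a_j=2^{-j}\|B_j\|_F^2$. By
Kantorovich duality it suffices to bound $\tr f(D+B)-\tr f(D)$ for
polynomials $f$ with $|f'|\le1$ on a large interval.

Fix $j$. Put $Y_{uv}=(B_j)_{uv}/(x_u-x_v)$ on the support of $B_j$ and
$Y_{uv}=0$ elsewhere. Then $[D,Y]=B_j$ and $\|Y\|_F^2\le2^{-j}a_j$.
For $t\in[0,1]$ let $R_t=\sum_{i<j}B_i+tB_j$ and $M_t=D+R_t$. Since
$f'(M_t)$ commutes with $M_t$,
\begin{equation*}
\tfrac{d}{dt}\tr f(M_t)=\tr f'(M_t)[D,Y]=-\tr f'(M_t)[R_t,Y].
\end{equation*}
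In absolute value this is at most
\begin{equation*}
2\|R_t\|_F\|Y\|_F\le2\Bigl(a_j\sum_{i\le j}2^{i-j}a_i\Bigr)^{1/2}.
\end{equation*}
Integrate over $t$ and sum over $j$. By Cauchy--Schwarz the total is at
most $2\sqrt2\sum_ja_j$, and $\sum_ja_j$ is at most twice the sum in
the statement.
\end{proof}

\subsection{Nearly regular sequences}
\label{sec:regular}

When degrees nearly coincide there is no gap to use. Instead we
construct graphs whose adjacency matrices have linear trace norm.

\begin{lemma}[Euclidean graphs]
\label{lem:euclid}
For integers $0\le r\le m$ there is a graph on $m$ vertices with all
degrees in $\{r-1,r\}$ and $\|A\|_*\le3m$. Its vertices can be ordered
so that the later neighbors of each vertex form an interval.
\end{lemma}

\begin{proof}
Let $F(m,0)$ be empty and $F(m,m)$ complete. For $0<2r\le m$, let
$F(m,r)$ be the disjoint union of $K_r$ and $F(m-r,r)$. For $r<m<2r$,
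let it be the join of $m-r$ independent vertices with $F(r,2r-m)$.
Listing the new vertices first gives the claims on degrees and order.

We show by induction that $\sum_{i\ge2}|\lambda_i-r|\le m$. The sum
vanishes in both base cases. A union adds $r-1$ eigenvalues $r$ and one
eigenvalue $0$, so the sum grows by $r$. A join shifts the old
nontrivial eigenvalues by $m-r$ and adds $m-r-1$ eigenvalues $r$ and
one eigenvalue $m$, so the sum grows by $m-r$. In both cases the growth
equals the number of new vertices. Hence $\|L-rI\|_*\le2m$, and
$A=(\diag\kappa-rI)-(L-rI)$ has trace norm at most $3m$.
\end{proof}

\begin{lemma}[Digit blocks]
\label{lem:digits}
Let $m\ge16$ be even, and let $y\in\mathbb Z^m$ have sum zero and
$\|y\|_\infty\le m/16$. There is an $m\times m$ zero-one matrix with
row sums $m/2+y_u$, column sums $m/2$ and trace norm at most $3m$. For
some vector $h$, at least $m/4$ of its columns equal $h$ and at least
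$m/4$ equal $\one-h$.
\end{lemma}

\begin{proof}
Choose an integer $J$ with $m/16\le2^J<m/8$. The number of odd entries
of $y$ is even. Let $y^0$ equal $1$ on half of them, $-1$ on the other
half and $0$ elsewhere, and repeat with $(y-y^0)/2$. After $J$ rounds
the remaining vector has entries in $\{0,\pm1\}$. Thus
$y=\sum_{j=0}^J2^jy^j$ with each $y^j\in\{0,\pm1\}^m$ of sum zero.

Each $y^j$ has an even number of zeros. Splitting them equally gives
$y^j=h_j+h_j'-\one$, where $h_j,h_j'$ are zero-one vectors of weight
$m/2$. Use $2^j$ copies of each of $h_j,h'_j$ as columns. This takes an
even number of columns, fewer than $m/2$. Fill the rest equally with
$h$ and $\one-h$, for any zero-one $h$ of weight $m/2$. The line sums
are as stated, and the trace norm is at most
$m+\sum_{j\le J}2\sqrt{2^jm/2}\le3m$.
\end{proof}

\begin{lemma}[Nearly regular realization]
\label{lem:near}
Let $0\le s\le0.6N$, and let $z\in\mathbb Z^N$ satisfy
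$|z_u-s|\le s/200+4$ for all $u$. There is a graph on $N$ vertices with
$\|\kappa-z\|_1=O(N)$ and $\|A\|_*\le9N$.
\end{lemma}

\begin{proof}
If $s<800$, take the empty graph. Otherwise $|z_u-s|\le s/100$. Put
$k=\lceil1.25N/s\rceil\ge3$ and $m=2\lfloor N/(2k)\rfloor$, so that
$0.53s\le m\le0.8s$. Choose disjoint groups $V_i$ of size $m$, indexed
by $i\in\mathbb Z/k\mathbb Z$. Fewer than $2k$ vertices remain. Leave
them isolated, with total degree error $O(ks)=O(N)$.

Let $\mu_i$ be the integer part of the mean of $z$ on $V_i$. Then
$0\le\mu_i-m\le m$, and we place $F(m,\mu_i-m)$ on $V_i$. Choose
$y_u\in\{z_u-\mu_i,z_u-\mu_i-1\}$ with sum zero on each group. We have
$|y_u|\le s/50+1\le m/16$. Join $V_i$ to $V_{i+1}$ by the digit block
for $y$ restricted to $V_i$, with rows indexed by $V_i$. A vertex of
$V_i$ now has degree $\mu_i+y_u$ or one less, which is within $2$ of
$z_u$. The trace norm is at most $k(3m+6m)\le9N$.
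\end{proof}

\subsection{The construction}
\label{sec:construction}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}(ii)]
Let $x_1\ge\dots\ge x_n$, and call $|x_u-x_v|$ the \emph{gap} of the
pair $uv$. We construct $H$ with adjacency matrix $A_0+B$ such that
\begin{equation}
\|\kappa(H)-x\|_1+\|A_0\|_*
+\sum_{B_{uv}\ne0}\frac1{|x_u-x_v|}=O(n),
\label{eq:goal}
\end{equation}
where $A_0,B$ are symmetric and $B$ has bounded entries. Mirsky's
inequality and Lemma~\ref{lem:gap} then give the theorem. Fix
$\eta=10^{-6}$.

\emph{Step 1: peeling.} We maintain an interval of $N$ remaining
vertices and a residual degree sequence $z_1\ge\dots\ge z_N$ on it,
initially $x$. To \emph{lay off} a vertex of residual degree $p$, we
join it to $p$ other remaining vertices of largest residual degree,
lower their residual degrees by one, and remove it. The new sequence is
again a degree sequence, whichever vertex is laid off \cite{KW:1973}.

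We break ties in favor of later vertices. Then $z$ stays sorted, and
the chosen vertices form at most two intervals. The difference between
two residual degrees can increase only from $0$ to $1$. Hence
\emph{a residual difference of at least $2$ is a lower bound for the
gap}.

Let $s$ be the largest $i$ with $z_i\ge i$, or $0$ if there is none.
Thus $s<N$, $z_i\ge s$ for $i\le s$, and $z_i\le s$ for $i>s$. Repeat
the following steps, recomputing $s$ each time, while one applies.
\begin{itemize}
\item \emph{Bottom step.} If $s-z_N\ge\eta s+2$, lay off the last
vertex and mark its new edges.
\item \emph{Top step.} If $z_1-s\ge\eta(N-s)+2$, lay off the first
vertex and mark its non-edges to the remaining vertices.
\end{itemize}
A bottom step marks at most $s$ pairs. Their other ends have residual
degree at least $s$, so their gaps exceed $\eta s$. A top step marks at
most $N-s$ pairs. Their other ends have residual degree at most $s$, so
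their gaps exceed $\eta(N-s)$. In either case the reciprocal gaps sum
to at most $1/\eta$.

\emph{Step 2: the core.} When neither step applies, call the remaining
vertices the core. If $s>N/2$, replace $z$ by $N-1-z$ and $s$ by $N-s$,
and at the end complement the graph built on the core. In both cases
$s\le N/2$, there are $N-s$ \emph{low} vertices with
$s-\eta s-3\le z_u\le s$, and the other $s$ vertices satisfy
$s-1\le z_u\le s+\eta N+3$.

Call $u$ a \emph{hub} if $z_u>1.005s+4$. If a hub exists, then
$1\le s<N/5000$, and so every hub has $z_u<N/1000$. Join the hubs to
successive cyclic intervals of low vertices, of lengths $z_u$, and mark
these pairs. Their gaps are at least $z_u-s\ge z_u/201$, so the
reciprocal gaps sum to at most $201$ per hub. Each low vertex receives
at most $0.002s+1$ of these edges.

The residual degrees of all non-hubs are now within $s/200+4$ of $s$.
Realize them by Lemma~\ref{lem:near}. This completes $H$, and
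$\|\kappa(H)-x\|_1=O(n)$. On the core, the adjacency matrix is a matrix
of trace norm $O(N)$ plus entries $\pm1$ on marked pairs.

\emph{Step 3: the remaining entries.} Let $K$ and $S$ be the sets of
vertices removed by top and bottom steps. Let $T$ be the graph joining
each vertex of $K$ to every vertex present when it is removed. On pairs
not contained in the core, $H$ and $T$ differ only at marked pairs. The
graph $T$ consists of a clique on $K$, a complete bipartite graph
between $K$ and the core, and the \emph{chain pairs} $uv$ with $u\in K$
removed before $v\in S$. The first two parts have trace norm $O(n)$.

To treat the chain pairs, let phase $j$ consist of the steps that start
with $2^j\le N<2^{j+1}$. It has at most $2^j$ steps. Call $v\in S$
\emph{late} if no top step follows its removal within the same phase.
The chain pairs with $v$ in phase $j$ are of three kinds.
\begin{enumerate}
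\item[(a)] The vertex $u$ belongs to an earlier phase.
\item[(b)] The vertex $u$ belongs to phase $j$, and $v$ is late.
\item[(c)] The vertex $u$ belongs to phase $j$, and $v$ is not late.
\end{enumerate}
Kinds (a) and (b) each form a complete bipartite graph of trace norm at
most $2\sqrt{n2^j}$. These bounds sum to $O(n)$.

For kind (c), let $u'$ be the first vertex of $K$ removed after $v$,
and let $v'\in S$ be removed immediately before $u'$. Then
$x_u\ge x_{u'}$ and $x_v\le x_{v'}$. Let $N,s,z$ be the state just
before $v'$ is removed, so that $z_{v'}\le s-\eta s-2$. That step
replaces $s$ by $s$ or $s-1$. Since a top step follows,
$z_{u'}\ge s+1+\eta(N-1-s)$. Hence $uv$ has gap at least
$\eta N\ge\eta2^j$. There are at most $4^j$ such pairs, so their
reciprocal gaps sum to at most $2^j/\eta$.

Put the contributions of marked pairs and of kind (c) into $B$, and
everything else into $A_0$. This gives \eqref{eq:goal}.
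\end{proof}

\section{Certifying a Reconstruction}
\label{sec:certify}

\subsection{The dichotomy}

A \emph{threshold graph} is built by adding vertices one at a time,
each either \emph{dominating} (joined to all earlier vertices) or
\emph{isolated} (joined to none). A \emph{switch of size $b$} consists
of disjoint $b$-sets $U_1,U_2,U_1',U_2'$ such that all pairs between
$U_i$ and $U'_j$ are edges when $i=j$ and non-edges when $i\ne j$. A
graph is threshold if and only if it has no switch of size one
\cite{MP:1995}. A switch of size $b$ contains $b^4$ switches of size
one, and an edit meets at most $b^2$ of them. Reaching a threshold
graph therefore takes at least $b^2$ edits among its pairs.

\begin{definition}[Blind radius]
Let $\ed(G,G')$ be the minimum of $|E\,\triangle\,E'|$ over
relabelings of $G'$. Let $\tau(G)$ be the minimum of $\ed(G,T)$ over
threshold graphs $T$. The \emph{blind radius} of $G$ at tolerance
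$\varepsilon$ is
\begin{equation*}
R(G,\varepsilon)=\max\{\ed(G,G'):\EMD(G,G')\le\varepsilon\}.
\end{equation*}
\end{definition}

\begin{theorem}[Certification]
\label{thm:certify}
There is an absolute constant $C_0$ such that the following hold.
\begin{enumerate}
\item[(i)] For every $G$ and $\varepsilon\ge0$,
\begin{equation*}
R(G,\varepsilon)\le Cn\sqrt{\tau(G)+n(1+\varepsilon)}.
\end{equation*}
\item[(ii)] If $\delta>0$, $n\ge n_0(\delta)$ and
$\tau(G)\ge\delta n^2$, then $R(G,C_0)\ge c\,\delta^{C}n^2$.
\item[(iii)] If $G$ consists of two disjoint cliques of size $n/2$,
then $\tau(G)\ge\lfloor n/4\rfloor^2$ and
$R(G,\varepsilon)\le Cn^2\sqrt{\varepsilon+1/n}$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Sharp dichotomy]
\label{cor:dichotomy}
Let $C_0\le\varepsilon_n=o(n)$. For graphs $G_n$ on $n$ vertices,
\begin{equation*}
R(G_n,\varepsilon_n)=o(n^2)\iff\tau(G_n)=o(n^2).
\end{equation*}
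The equivalence fails for every sequence $\varepsilon_n\to0$.
\end{corollary}

\begin{proof}
Part (i) gives one implication, and part (ii), applied along a
subsequence, gives the other. Part (iii) gives the last claim.
\end{proof}

\subsection{Graphs close to threshold}

\begin{proof}[Proof of Theorem~\ref{thm:certify}(i)]
By \eqref{eq:sandwich}, replacing $G$ with a nearest threshold graph
adds at most $2\tau(G)/n$ to the tolerance. It changes edit distances
by at most $\tau(G)\le n\sqrt{\tau(G)}$. So assume that $G$ is
threshold. As all eigenvalues lie in $[0,n]$, we may also assume
$\varepsilon\le n$.

Let $\EMD(G,G')\le\varepsilon$ and put
$\ell=\lceil\sqrt{n(1+\varepsilon)}\,\rceil$. Label $G'$ so that its
degrees $\kappa'$ are ordered like the degrees $\kappa$ of $G$. By
Hoffman--Wielandt, the sorted spectrum and sorted degrees of any graph
differ by at most $n$ in $\ell_2$. Hence
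\begin{equation}
\|\kappa-\kappa'\|_2^2\le n^2(2+\sqrt\varepsilon)^2\le5n\ell^2.
\label{eq:l2}
\end{equation}

Cut the construction order of $G$ into blocks, closing a block as soon
as it has at least $\ell$ vertices of each type. In block $j\ge1$, give
dominating vertices weight $w_u=j$ and isolated vertices weight
$w_u=-j$. Each block has at most $\ell$ vertices of one of the types,
so at most $n\ell$ pairs have $w_u+w_v=0$. For every other pair,
$w_u+w_v\ge1$ on edges of $G$ and $w_u+w_v\le-1$ on non-edges.
Therefore
\begin{equation}
|E\,\triangle\,E'|\le n\ell+\sum_uw_u(\kappa_u-\kappa'_u).
\label{eq:weights}
\end{equation}

Suppose there are $k$ dominating vertices. A dominating vertex has
degree $k-1$ plus the number of earlier isolated vertices. An isolated
vertex has degree $k$ minus the number of earlier dominating vertices.
It follows that $|w_u-w_v|\le|\kappa_u-\kappa_v|/\ell+3$ for all $u,v$.
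The function
\begin{equation*}
f(t)=\min_v\bigl(w_v+|t-\kappa_v|/\ell\bigr)
\end{equation*}
is thus $1/\ell$-Lipschitz, with $|f(\kappa_u)-w_u|\le3$ and
$|f|=O(n/\ell)$ on $[0,n]$. By \eqref{eq:l2}, replacing $w_u$ with
$f(\kappa_u)$ in \eqref{eq:weights} costs $O(n\ell)$.

Let $\Phi'=f$. The spectral measure of a Laplacian at a vertex has mean
and variance both equal to the degree of that vertex. Hence
$|\tr\Phi(L)-\sum_u\Phi(\kappa_u)|\le n^2/(2\ell)$, and the same holds
for $G'$. Taylor's inequality gives
\begin{multline*}
\sum_uf(\kappa_u)(\kappa_u-\kappa'_u)\\
\le\tr\Phi(L)-\tr\Phi(L')+\frac{n^2}{\ell}
+\frac{\|\kappa-\kappa'\|_2^2}{2\ell}.
\end{multline*}
The difference of traces is $O(n/\ell)\cdot n\varepsilon$. Every term
is therefore $O(n\ell)$, as required.
\end{proof}

\begin{example}[The square root is attained]
Let $n=2rb$ with $r\ge2$ and $b\ge\sqrt n$. Take a clique
$K_1\cup\dots\cup K_r$ and an independent set $S_1\cup\dots\cup S_r$,
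with all parts of size $b$. Joining $K_i$ to $S_j$ for $j\le i$ gives a
threshold graph $G$. Form $G'$ by deleting the edges between $K_i$ and
$S_i$ for all $i$, and adding those between $K_i$ and $S_{i+1}$ for
$i<r$.

Only the degrees on $K_r$ and $S_1$ change. Thus $L'-L$ has trace norm
at most $2b^2$ on vectors summing to zero on each part, and at most
$2b(2r-1)\le2n$ on vectors constant on each part. So
$\EMD(G,G')\le\varepsilon$ for $\varepsilon=4b^2/n$. For each odd
$i<r$, the parts $K_i,K_{i+1},S_{i+1},S_i$ form a switch in $G'$, and
these switches are disjoint. Hence
$\ed(G,G')\ge\lfloor r/2\rfloor b^2\ge n^{3/2}\sqrt\varepsilon/12$.
\end{example}

\subsection{Graphs far from threshold}

\begin{lemma}[Large switch]
\label{lem:switch}
Let $H$ be produced by the construction of
Section~\ref{sec:construction}. If $\tau(H)\ge\delta n^2$ and
$n\ge n_0(\delta)$, then $H$ has a switch of size at least
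$c\,\delta^{C}n$.
\end{lemma}

\begin{proof}
We first count switches of size one. Order the vertices by
nonincreasing degree. Let $I_w$ be the set of the first $\kappa_w$
vertices other than $w$, and let $k_w$ count the neighbors of $w$
outside $I_w$. Join $u$ and $v$ when $u\in I_v$ and $v\in I_u$. The
edge set of this graph is closed under moving an endpoint earlier, so
the graph is threshold. Hence $\tau(H)\le2\sum_wk_w$.

For $u<v$, let $p_{uv}$ count the vertices $w\ne u,v$ adjacent in $H$
to $v$ and not to $u$. Counting by $w$ gives
$\sum p_{uv}\ge\sum k_w^2\ge\delta^2n^3/4$. As $\kappa_u\ge\kappa_v$,
at least $p_{uv}$ vertices other than $u,v$ are adjacent to $u$ and not
to $v$. So at least $\sum p_{uv}^2\ge\delta^4n^4/8$ ordered quadruples
are switches.

Put $q=\lceil C_1\delta^{-4}\rceil$ for a large constant $C_1$. Suppose
the core uses digit blocks of size $m\ge n/q$. Then the columns $h$ and
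$\one-h$ of Lemma~\ref{lem:digits} give a switch of size
$\lfloor m/4\rfloor$, also after complementation. Otherwise at most
$n^2/q$ pairs lie in digit blocks, which we now assume.

An \emph{interval relation} consists of a linear order on $V$ and an
interval $J_u$, possibly empty, for each $u$. It holds for $(u,v)$ if
$v\in J_u$. Seven such relations describe the construction:
\begin{itemize}
\item two for the neighbors chosen when $u$ is laid off;
\item two for the cyclic interval of a hub;
\item one for later neighbors in a Euclidean graph;
\item one for the next group $V_{i+1}$;
\item one for both vertices lying in the core.
\end{itemize}
Their values on $(u,v)$ and $(v,u)$ decide whether $uv$ lies in a digit
block and, if it does not, whether it is an edge.

Cut each order into $q$ nearly equal buckets. Classify a vertex $u$ by
the buckets containing $u$ and the endpoints of $J_u$, in each
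relation. There are at most $(q+1)^{21}$ classes. Call a pair
\emph{bad} if, in some relation, one of its vertices shares a bucket
with an endpoint of the interval of the other. There are $O(n^2/q)$ bad
pairs. Badness depends only on the two classes, and for other pairs so
do the values of all seven relations.

Classes of size below $n/(q+1)^{22}$ cover at most $n/q$ vertices. Only
$O(n^4/q)$ quadruples contain such a vertex, a bad pair, or a pair in a
digit block. For large $C_1$, some switch of size one avoids all three.
Disjoint subsets of its four classes, each of size
$\lfloor n/(4(q+1)^{22})\rfloor$, form the required switch.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:certify}(ii)]
The two parts of Theorem~\ref{thm:inverse} give a constructed graph $H$
with $\EMD(G,H)=O(1)$. If $\ed(G,H)\ge\delta n^2/2$ we are done.
Otherwise $\tau(H)\ge\delta n^2/2$, and Lemma~\ref{lem:switch} gives a
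switch of even size $b\ge c\,\delta^Cn$. Put $U=U_1\cup U_2$ and
$U'=U'_1\cup U'_2$. Let $\bar A$ be the adjacency matrix of $H$ with
all entries between $U$ and $U'$ replaced by $\frac12$.

Let $\xi=(1,1,-1,-1)$ and $\zeta=(1,-1,1,-1)$. Consider the
$4\times4$ matrix with rows $\xi,\xi,-\xi,-\xi$ and the one with rows
$\xi,\zeta,-\xi,-\zeta$. Replace every entry by a constant
$\frac b2\times\frac b2$ block, obtaining matrices $\Sigma_1,\Sigma_2$
indexed by $U\times U'$. Both have zero row and column sums. The only
nonzero singular value of $\Sigma_1$ is $2b$, and those of $\Sigma_2$
are $\sqrt2b,\sqrt2b$. Let $M_i$ be the symmetric $n\times n$ matrix
equal to $\Sigma_i/2$ on $U\times U'$ and zero outside this block and
its transpose. Then $\tr M_1^4=2b^4$ and $\tr M_2^4=b^4$.

Permute the rows and columns of each $\Sigma_i$ uniformly at random.
Every column of $M_i$ then has mean zero and covariance at most $I$, so
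the mean of $\|\bar AM_i\|_F^2$ is at most $n\|\bar A\|_F^2\le n^3$.
Fix permutations with $\|\bar AM_i\|_F\le n^{3/2}$.

The matrix $\bar A+M_i$ is the adjacency matrix of a graph $H_i$ with
the same degrees as $H$. It differs from the adjacency matrix of $H$ by
$O(b)$ in trace norm, so $\EMD(G,H_i)\le C_0$ for an absolute $C_0$.
Each mixed term of $\tr(\bar A+M_i)^4$ contains a factor $\bar AM_i$
after a cyclic shift, and hence is at most $n^{7/2}$ in absolute value.
Thus
\begin{equation*}
\tr(\bar A+M_1)^4-\tr(\bar A+M_2)^4=b^4+O(n^{7/2}).
\end{equation*}
The number of closed walks of length four is invariant under
relabeling, and one edit changes it by at most $8n^2$. For large $n$ we
obtain $\ed(H_1,H_2)\ge b^4/(16n^2)$. One of $H_1,H_2$ is at least half
this far from $G$.
\end{proof}

\subsection{Below constant resolution}

\begin{proof}[Proof of Theorem~\ref{thm:certify}(iii)]
Halving both cliques gives a switch of size $\lfloor n/4\rfloor$, which
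proves the first claim. For the second we may assume
$\varepsilon\le1$. The spectrum of $G$ is $0,0,n/2,\dots,n/2$. Let
$\EMD(G,G')\le\varepsilon$, and let $f\perp\one$ be a unit eigenvector
of $L'$ for $\lambda'_2$. Then
\begin{equation*}
\bigl\|L'-\tfrac n2I+\tfrac12(\one\one^\top+nff^\top)\bigr\|_F
\le\varepsilon n,
\end{equation*}
and
\begin{equation*}
\sum_u(\kappa'_u-\tfrac n2)^2=\sum_i(\lambda'_i-\tfrac n2)^2-2|E'|
=O(\varepsilon n^2+n).
\end{equation*}
Together these give
$\|2A'-\one\one^\top-nff^\top\|_F^2=O(\varepsilon n^2+n)$.

Compare $G'$ with the disjoint union of cliques on $\{f\ge0\}$ and
$\{f<0\}$. Each pair on which they disagree contributes at least $1$ to
this squared norm. If the cliques have sizes $n/2\pm t$, their union
has $|E|+t^2$ edges. By \eqref{eq:sandwich} it follows that
$t^2=O(\varepsilon n^2+n)$. Balancing the two cliques takes at most
$n|t|$ further edits.
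\end{proof}

\section{Discussion and Conclusion}
\label{sec:discussion}

The results bear directly on block-model benchmarks. Fix the number of
equal blocks and a within-block probability in $(0,1)$. There are at
most $2^nn!$ labeled threshold graphs, so Hoeffding's inequality and a
union bound give $\tau(G)=\Omega(n^2)$ with high probability. By
\cite{Shen:2026}, an output that returns three quarters of the edges
and invents none has distortion of order $n$. By
Theorem~\ref{thm:certify}(ii), another output has bounded distortion
and is wrong on $\Omega(n^2)$ pairs under every relabeling. The score
prefers the second output by a factor of order $n$.

\paragraph{Limitations}
The constant in Theorem~\ref{thm:inverse}(ii) is large and has not been
optimized, so the construction gives no numerical information at small
benchmark sizes. The exponent of $\delta$ in
Theorem~\ref{thm:certify}(ii) is not sharp, and the graphs built there
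need not contain a prompted edge list. The inverse theorem covers all
densities, but the dichotomy measures errors on the scale $n^2$. It
leaves open whether small distortion certifies sparse graphs, such as
square grids, on the scale of their own edge count.

\paragraph{Conclusion}
Laplacian spectra and degree sequences form the same set up to a
bounded Wasserstein error, and this order is optimal. At every
tolerance from a large constant up to $o(n)$, spectral distortion
certifies the reconstruction of a dense graph exactly when that graph
is close to a threshold graph.

\end{document}
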